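\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The best continuity correction]{The Best Continuity Correction for a Self-Normalized Lattice Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"otze and van Zwet showed that the distribution function of a self-normalized sum of $N$ variables uniform on $\{-1,0,1\}$ is normal up to an oscillating term of order $N^{-1/2}$ and a remainder $O(N^{-1})$. We ask how much of the oscillation can be removed by adding a function of the sum of squares to the numerator. For i.i.d.\ centered integer variables with at least three values and eight moments, and for corrections of size at most $N^\gamma$ with $0<\gamma<1/2$, the least possible uniform error of the Edgeworth expansion has exact order $N^{-1}(\log N)^{1/4}$. Thus no such correction attains $O(N^{-1})$.
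\end{abstract}

\maketitle

\section{Introduction}

The distribution function of a standardized sum of $N$ i.i.d.\ lattice variables differs from its Edgeworth expansion by a sawtooth term of order $N^{-1/2}$ (Esseen, 1945). There are two classical remedies. One is to evaluate the expansion halfway between lattice points; see Kolassa and McCullagh (1990). The other is to add an independent uniform variable to the sum; see Babu and Singh (1989). With four moments, either leaves an error $O(N^{-1})$.

Dividing by a random quantity changes the problem. Expansions for Studentized and self-normalized sums are available under smoothness assumptions on the observations (Hall, 1987; Beckedorf and Rohde, 2022). For discrete non-lattice sums, Diophantine conditions can take the place of smoothness (Decrouez and Hall, 2013; Angst and Poly, 2017; Dolgopyat and Fernando, 2023). The self-normalized sum
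\begin{equation}\label{sn}
W_N=\sum_{i=1}^N X_i\Big/\Big(\sum_{i=1}^N X_i^2\Big)^{1/2}
\end{equation}
of integer variables falls in neither class. G\"otze and van Zwet (2021) treated it for $X_i$ uniform on $\{-1,0,1\}$, where it is the signed McNemar statistic. They expanded its distribution function as $\Phi+N^{-1/2}\Lambda_N+O(N^{-1})$, with $\Lambda_N$ a Gaussian average of sawtooth functions, and showed that $\Lambda_N$ does not tend to zero. Here and below $\Phi$ and $\varphi$ are the standard normal distribution function and density.

They also compared their term to a continuity correction. This suggests asking whether it can be absorbed into one, so that a smooth expansion holds with their remainder $O(N^{-1})$. A constant correction, like those of Yates (1934) and Edwards (1948), only moves the teeth of the saws. But a different correction may be used for each value of the denominator, and then the saws can be made to cancel one another. We determine how far this cancellation can go.

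It costs nothing to treat a wider class of statistics. Let $(X,Y)$, $(X_1,Y_1),\dots$ be i.i.d.\ vectors in $\mathbb Z^2$ with sums $S_N=\sum_{i\le N}X_i$ and $T_N=\sum_{i\le N}Y_i$. We assume throughout that
\begin{equation}\label{ass}
EX=0,\quad E(X^4+Y^4)<\infty,\quad \operatorname{Cov}\big((X,Y)\big)\text{ is nonsingular}.
\end{equation}
Put $\sigma^2=EX^2$ and $\mu=EY$. Let $s$ be a positive $C^2$ function on a neighborhood of $\mu$ with $s(\mu)=\sigma$. For real functions $\kappa$ and $\lambda$, which may depend on $N$, let $F_N^{\kappa,\lambda}$ be the distribution function of
\begin{equation}\label{stat}
\frac{S_N+\kappa(T_N)}{\sqrt N\,s\big((T_N+\lambda(T_N))/N\big)} .
\end{equation}
Where $s$ is undefined the statistic is set equal to $0$. The differences of the atoms of $(X,Y)$ generate a lattice of rank two, and $h$ denotes the least positive integer such that $(h,0)$ belongs to it. The formal Edgeworth expansion of the uncorrected statistic is
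\begin{equation}\label{edge}
\Psi_N(w)=\Phi(w)+\frac{\varphi(w)}{\sqrt N}\Big[\frac{EX^3}{6\sigma^3}(1-w^2)+\frac{s'(\mu)\,EXY}{\sigma^2}\,w^2\Big].
\end{equation}

The statistic \eqref{sn} corresponds to $Y=X^2$ and $s(y)=\sqrt y$. Condition \eqref{ass} then says that $X$ is centered, has eight moments and takes at least three values. For a second example, let $X$ and $Y$ be the difference and the sum of two independent Bernoulli variables with the same parameter $p\in(0,1)$, and let $s(y)=\sqrt{y(1-y/2)}$. This gives the signed root of Pearson's statistic for two binomial samples of equal size, and $s'(\mu)\ne0$ unless $p=1/2$. In this example and in that of G\"otze and van Zwet, $h=2$ and $\Psi_N=\Phi$.

\medskip\noindent
{\bf Theorem 1.1.} {\it Assume \eqref{ass} and $s'(\mu)\neq0$, and fix $0<\gamma<1/2$ and $B>0$. There are $c>0$ and $N_0$ such that for $N\ge N_0$, for all $\kappa,\lambda$ with $|\kappa|,|\lambda|\le N^\gamma$, and for every twice differentiable $\Psi$ with $|\Psi''|\le B$,
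\begin{equation}\label{low}
\sup_w|F_N^{\kappa,\lambda}(w)-\Psi(w)|\ \ge\ c\,\frac{(\log N)^{1/4}}{N}.
\end{equation}
If $I$ is a compact interval of positive length, then, with $c$ and $N_0$ depending also on $I$,}
\begin{equation}\label{loc}
\sup_{w\in I}|F_N^{\kappa,\lambda}(w)-\Psi(w)|\ \ge\ \frac cN\Big(\frac{\log N}{\log\log N}\Big)^{1/4}.
\end{equation}

\medskip
The functions $\kappa$, $\lambda$ and $\Psi$ may be chosen with full knowledge of $N$ and of the law. In particular, further Edgeworth terms do not help. By \eqref{loc}, the remainder $O(N^{-1})$ is unattainable even on a short range of critical values. We do not know whether the factor $\log\log N$ is needed there. The order in \eqref{low} is exact.

\medskip\noindent
{\bf Theorem 1.2.} {\it Assume \eqref{ass}. There is a constant $C$ such that for all large $N$ some $\kappa$ with $|\kappa|\le h$ satisfies
\begin{equation}\label{up}
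\sup_w|F_N^{\kappa,0}(w)-\Psi_N(w)|\ \le\ C\,\frac{(\log N)^{1/4}}{N}.
\end{equation}
If $s'(\mu)=0$, the infimum of the left side over $|\kappa|\le h$ has exact order $N^{-1}$.}

\medskip
The correction in \eqref{up} depends only on $N$, on the support of $(X,Y)$, and on one constant that merely has to be large enough.

The logarithm disappears if any one of three requirements is dropped. The error $O(N^{-1})$ can be reached with a non-random denominator, by the last part of Theorem 1.2. It can also be reached with a randomized correction, or at a single prescribed point $w$; both facts are shown at the start of Section 3. Some restriction like \eqref{stat} on the form of the statistic is needed as well. The atoms of $(S_N,T_N)$ are $O(N^{-1})$, so an arbitrary function of this pair, built for a known law, can be normal up to $O(N^{-1})$.

The exponent $1/4$ has an informal explanation. As $T_N$ moves through one standard deviation, suppose that the phase of the saw makes $A$ full turns. Gaussian averaging then reduces the oscillating term to $N^{-1/2}e^{-cA^2}$, so $A$ must be of order $\sqrt{\log N}$. But $T_N$ is discrete, and each turn leaves a rounding error of order $N^{-1}$. As $w$ varies, these $A$ errors cancel no better than to $\sqrt A/N$.

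Theorem 1.1 is thus a statement on irregularities of distribution, in the tradition of van Aardenne-Ehrenfest (1945). Its proof uses the positivity argument of Cassels and Montgomery (see Montgomery, 1994, Chapters 5 and 6), averaged over thin boxes of frequencies, as Bilyk and Mastrianni (2023) did for rotated rectangles. The construction for Theorem 1.2 uses partial coloring (Spencer, 1985), combined with chaining as in Matou\v sek (1999, Chapter 5) and with rounding by binary digits as in Lov\'asz, Spencer and Vesztergombi (1986). The case $s'(\mu)=0$ rests on smoothing by an irrational ratio, the effect studied by Decrouez and Hall (2013). Among other related work, Korn (1987) replaces randomization by information from the order of the observations, and G\"unt\"urk and Li (2023) make rounding errors cancel under binomial averaging. We know of no earlier lower bound that holds for all corrections of the form \eqref{stat}.

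Section 2 extends the expansion of G\"otze and van Zwet to \eqref{stat} and proves Theorem 1.1. Section 3 constructs the corrections of Theorem 1.2.

\section{Proof of Theorem 1.1}

We write $e(y)=e^{2\pi iy}$, $\hat g(\xi)=\int g(y)e(-\xi y)\,dy$ and
\[
\psi(y)=y-\lfloor y\rfloor-\tfrac12\ \sim\ -\sum_{k\ne0}\frac{e(ky)}{2\pi ik}.
\]
Throughout, $N$ is large. Constants may depend on the law, $s$, $\gamma$, $B$ and $I$, but not on $N$, $\kappa$, $\lambda$, $\Psi$ or $w$.

\medskip
{\it The expansion.} This step does not use $s'(\mu)\ne0$. The pair $(S_N,T_N)$ lies in a coset of the lattice described in Section 1. The coset is a union of rows $(d_n+h\mathbb Z)\times\{t_n\}$, where $t_n=t_0+nl$, $n\in\mathbb Z$, and $l$ is a fixed positive integer. Put
\[
x=\frac{\sigma\sqrt N}h,\qquad \delta=\frac l{\sqrt N},\qquad \varrho=\frac{s'(\mu)}h,\qquad v_n=\frac{t_n-N\mu}{\sqrt N}=v_0+n\delta .
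\]
Let $f$ be the centered normal density with the covariance of $(X/\sigma,Y)$. Let $f_N=f\cdot(1+N^{-1/2}P_3)$, with $P_3$ a cubic polynomial, be the one-term Edgeworth density for this vector. The local limit theorem with four moments (Bhattacharya and Ranga Rao, 1976, Theorem 22.1) gives, uniformly on the coset and with $u=d/(\sigma\sqrt N)$,
\begin{equation}\label{llt}
P(S_N=d,\,T_N=t_n)=\frac\delta x\Big[f_N(u,v_n)+O\Big(\frac1{N(1+u^2+v_n^2)^2}\Big)\Big].
\end{equation}
The remainders add up to $O(N^{-1})$, and so does the probability of the rows with $|v_n|>\log N$. From now on sums over $n$ are restricted to $|v_n|\le\log N$. For these $n$ let
\[
x_n=\frac{\sqrt N}h\,s\Big(\frac{t_n+\lambda(t_n)}N\Big),\qquad
y_n=-\frac{\kappa(t_n)+d_n}h,\qquad a_n=\frac{\kappa(t_n)}{\sigma\sqrt N},
\]
and $z_n(w)=x_nw+y_n$. By Taylor's formula,
\begin{equation}\label{xn}
x_n=x+\varrho v_n+O\big((v_n^2+|\lambda(t_n)|)/\sqrt N\big).
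\end{equation}
Both this remainder and $a_n$ are $O(\eps_N)$, where $\eps_N=N^{\gamma-1/2}$.

Fix $c_0>0$ so small that every partial derivative of $f$ and of $fP_3$ is $O(e^{-2c_0(u^2+v^2)})$. Put $\omega_n=\delta e^{-c_0v_n^2}$, so that $\sum_n\omega_n(1+v_n^2)=O(1)$.

In row $n$, the statistic \eqref{stat} is at most $w$ exactly when $u\le u_n:=wx_n/x-a_n$, and $u$ runs through $(d_n/h+\mathbb Z)/x$. By Euler's summation formula the sum of $(\delta/x)f_N(u,v_n)$ over these $u$ is
\[
\delta\int_{-\infty}^{u_n}f_N(u,v_n)\,du-\frac\delta xf_N(u_n,v_n)\,\psi(z_n(w))+O(\omega_n/N).
\]
Let $b_n(w)=\delta f(w-a_n,v_n)$. This function is positive, and it and each of its derivatives are $O(\omega_n)$. By \eqref{xn} and the Gaussian decay of $f$, we have $\delta f_N(u_n,v_n)=b_n(w)+O(\omega_n/\sqrt N)$ uniformly in $w$. Therefore
\begin{equation}\label{exp}
F_N^{\kappa,\lambda}(w)=G(w)-R(w)+O(N^{-1}),
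\end{equation}
where
\[
G(w)=\delta\sum_n\int_{-\infty}^{u_n}f_N(u,v_n)\,du,\qquad R(w)=\frac1x\sum_nb_n(w)\,\psi(z_n(w)).
\]
Note that $G''=O(1)$ and $R=O(N^{-1/2})$.

\medskip
{\it The two cases.} We prove \eqref{low} and \eqref{loc} together. A small constant $\vartheta\in(0,1]$ will be chosen later. For \eqref{low} put
\[
I=\mathbb R,\quad w_0=0,\quad \ell=1,\quad A=(\vartheta\log N)^{1/2},\quad \ell'=A.
\]
For \eqref{loc} write $I=[w_0-3\ell,w_0+3\ell]$ and put
\[
A=(\vartheta\log N/\log\log N)^{1/2},\quad \ell'=\ell/2.
\]
Let $\Delta=\sup_I|F_N^{\kappa,\lambda}-\Psi|+N^{-1}$. Since $A\to\infty$, it suffices to prove $\Delta\ge c\sqrt A/N$, and we may assume $\Delta\le N^{-1}\log N$.

By \eqref{exp}, the function $Q=G-\Psi$ satisfies $|R-Q|\le C\Delta$ on $I$. Hence $Q=O(N^{-1/2})$ on $I$. As $Q''=O(1)$, Taylor's formula with step $N^{-1/4}$ gives $Q'=O(N^{-1/4})$ on $I$.

We shall estimate the harmonics
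\[
U_k(w,\xi)=\sum_nb_n(w)\,e\big(kz_n(w)+\xi x_n\big),\qquad U_k(w)=U_k(w,0),
\]
first from above and then from below.

\medskip
{\it An upper bound in mean square.} We claim that, uniformly for integers $K\in[N^{1/4},N^{1/2}]$ and intervals $[w_1-3\ell,w_1+3\ell]\subset I$,
\begin{equation}\label{energy}
\sum_{k=1}^K\int_{w_1-\ell}^{w_1+\ell}|U_k(w)|^2\,dw\le CNK^2\Delta^2 .
\end{equation}
Fix an even Schwartz probability density $g$ such that $\hat g$ vanishes outside $[-1,1]$ and is positive on $[-\frac12,\frac12]$. Put $V=2Kx$, $g_V(y)=Vg(Vy)$ and
\[
\rho_n(w)=\sum_{k\ne0}\hat g(kx_n/V)\,e(kz_n(w)).
\]
Only $|k|\le3K$ occur here. Poisson's summation formula shows that $1+\rho_n\ge0$, and the Fourier series of $\psi$ shows that $(\psi\circ z_n)*g_V'=-x_n\rho_n$. Since $\int|yg_V'(y)|\,dy=O(1)$, it follows that
\[
R*g_V'(w)=-\sum_n\frac{x_n}xb_n(w)\rho_n(w)+O(N^{-1/2}).
\]
Let $|w-w_1|\le2\ell$. In $\int R(w-y)g_V'(y)\,dy$ the range $|y|>\ell$ contributes $O(N^{-1})$. On $|y|\le\ell$ we replace $R$ by $Q$ at a cost $O(V\Delta)$. What remains is $O(\sup_I|Q'|)=O(N^{-1/4})$, because $g_V'$ is odd. As $V\Delta\ge cN^{-1/4}$, we obtain $R*g_V'(w)=O(V\Delta)$.

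Let $\chi\ge0$ be a fixed smooth function equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-2\ell,2\ell]$. With $\beta_n(w)=\chi(w-w_1)b_n(w)x_n/x\ge0$ we have shown that
\begin{equation}\label{sq}
\sum_{n,n'}\int\beta_n\beta_{n'}\rho_n\rho_{n'}=\int\Big(\sum_n\beta_n\rho_n\Big)^2\le CNK^2\Delta^2 .
\end{equation}
Expand $\rho_n\rho_{n'}=\rho_n\overline{\rho_{n'}}$ as a sum over $k,k'\neq0$. Integration by parts gives
\begin{equation}\label{ibp}
\Big|\int\beta_n\beta_{n'}\,e(kz_n-k'z_{n'})\Big|\le\frac{C\omega_n\omega_{n'}}{(1+|kx_n-k'x_{n'}|)^4}
\end{equation}
for all integers $k,k'$. We bound the contribution of the terms with $k\ne k'$ from below.

If $|x_n-x_{n'}|\le x/(6K)$, then $|kx_n-k'x_{n'}|\ge x_n-x/2\ge x/3$ for all such terms. These pairs $(n,n')$ therefore contribute $O(K^2x^{-4})$ in total.

For the other pairs different harmonics may resonate, and we use positivity. We have $\rho_n\rho_{n'}\ge-1-\rho_n-\rho_{n'}$, so \eqref{ibp} gives $\int\beta_n\beta_{n'}\rho_n\rho_{n'}\ge-C\omega_n\omega_{n'}$. The terms with $k=k'$ in this integral add up to $O(\omega_n\omega_{n'})$, since $|x_n-x_{n'}|>x/(6K)\ge c$. Thus the terms with $k\neq k'$ add up to at least $-C\omega_n\omega_{n'}$. The sum of $\omega_n\omega_{n'}$ over these pairs is at most
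\[
(6K/x)^2\sum_{n,n'}\omega_n\omega_{n'}(x_n-x_{n'})^2\le CK^2/N\le CNK^2\Delta^2 .
\]
Hence \eqref{sq} remains true when only the terms with $k=k'$ are kept:
\[
\sum_{k\ne0}\int\Big|\sum_n\beta_n\,\hat g(kx_n/V)\,e(kz_n)\Big|^2\le CNK^2\Delta^2 .
\]
For $1\le k\le K$ and $|w-w_1|\le\ell$, the inner sum is $\hat g(k/(2K))U_k(w)+O(N^{-1/2})$ by \eqref{xn}. Since $K/N\le NK^2\Delta^2$, this proves \eqref{energy}.

\medskip
{\it The low harmonics.} Put $L=(\log N)^2$. We claim that, if $\vartheta$ is small enough,
\begin{equation}\label{lowk}
|U_k(w,\xi)|\le L^{-1}\quad\text{for }1\le k\le L,\ \ |w-w_0|\le\ell/2,\ \ |\xi|\le A.
\end{equation}
The constants $C$ in this step do not depend on $\vartheta$.

Write $f(u,v)=f(u,0)\exp(ruv-qv^2)$, where $q>0$, and put
\[
Z_k(\zeta)=\delta\sum_ne(ky_n)\exp(\zeta v_n-qv_n^2),\qquad \zeta_k=r+2\pi i\varrho k .
\]
The function $Z_k$ is entire, and $|Z_k(\zeta)|\le C\exp\{(\operatorname{Re}\zeta)^2/(4q)\}$. For $k\le L$ and $|w|,|\xi|\le\log N$, \eqref{xn} gives
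\begin{equation}\label{UZ}
|U_k(w,\xi)|=f(w,0)\,|Z_k(\zeta_kw+2\pi i\varrho\xi)|+O(\eps_N\log^3N).
\end{equation}
Fix $k$ and $w$ as in \eqref{lowk}, and let $H(z)=Z_k(\zeta_k(w+z/k))$. Then $|H(z)|\le Ce^{C|z|^2}$. The value of $Z_k$ in \eqref{UZ} is $H(z)$ at $z=2\pi i\varrho k\xi/\zeta_k$, and this point satisfies $|z|\le A$.

We first bound $H$ on a real segment. Apply \eqref{energy} with $K=\lceil N^{1/4}\rceil$ on $O(A)$ intervals that cover $[w-\ell',w+\ell']$; in the case of \eqref{loc} the single choice $w_1=w_0$ suffices. The integral of $|U_k|^2$ over $[w-\ell',w+\ell']$ is thus $O(AN^{-1/2}\log^2N)$. On this interval $f(\cdot,0)\ge e^{-CA^2}$. By \eqref{UZ} with $\xi=0$, and since powers of $\log N$ are absorbed by powers of $N$,
\begin{equation}\label{seg}
\frac1{\ell'}\int_{-\ell'}^{\ell'}|H(y)|^2dy\le e^{CA^2}\eps_N .
\end{equation}

Next we pass to the disc. Let $H_M$ be the Taylor polynomial of $H$ at $0$ of degree less than $M$, where $M\ge4A^2$. Cauchy's estimate on the circle $|z|=\sqrt M$ gives
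\[
|H(z)-H_M(z)|\le\big(C|z|/\sqrt M\big)^M,\qquad |z|\le A.
\]
The Legendre polynomial of degree $j$ is at most $(1+2|z|)^j$ in modulus. Expanding $H_M(\ell'\,\cdot)$ in these polynomials and using $\ell'\le A$, we get
\[
|H_M(z)|\le\Big(\frac{CA}{\ell'}\Big)^M\Big(\frac1{\ell'}\int_{-\ell'}^{\ell'}|H_M|^2\Big)^{1/2},\qquad|z|\le A.
\]
Together with \eqref{seg}, these bounds yield, for some constant $C_1\ge1$,
\[
|H(z)|\le\Big(\frac{CA}{\ell'}\Big)^Me^{CA^2}\eps_N^{1/2}+\Big(\frac{C_1A}{\sqrt M}\Big)^M,\qquad|z|\le A.
\]
Take $M=\lceil9C_1^2A^2\rceil$. The second term is at most $e^{-A^2}$. In both of our cases the first term is at most $N^{C\vartheta}\eps_N^{1/2}$, and we fix $\vartheta$ so that this is a negative power of $N$. Both terms are then $o(L^{-1})$, and \eqref{lowk} follows from \eqref{UZ}.

\medskip
{\it The lower bound.} The Fej\'er kernel $\mathcal F_K(y)=\sum_{|k|<K}(1-|k|/K)e(ky)$ is nonnegative. So is the Fourier transform $\hat D(y)=(\sin\pi Ay)^2/(\pi Ay)^2$ of the probability density $D(\xi)=A^{-1}(1-|\xi|/A)_+$. For $|w-w_0|\le\ell/2$, keeping only the terms with $n=n'$ therefore gives
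\begin{equation}\label{mont}
\begin{split}
\sum_{|k|<K}&\Big(1-\frac{|k|}K\Big)\int|U_k(w,\xi)|^2D(\xi)\,d\xi\\
&=\sum_{n,n'}b_nb_{n'}\,\mathcal F_K(z_n-z_{n'})\,\hat D(x_n-x_{n'})\ \ge\ K\sum_nb_n^2\ \ge\ \frac{c_1K}{\sqrt N}.
\end{split}
\end{equation}

We now bound the left side from above. Since $\varrho\ne0$ and $A\eps_N\le1$, \eqref{xn} implies
\[
\hat D(x_n-x_{n'})\le C\big(1+A^2(v_n-v_{n'})^2\big)^{-1}.
\]
Hence the term $k=0$ is $O(1/A)$. The terms $k$ and $-k$ are equal. By \eqref{lowk}, those with $1\le k\le L$ add up to at most $1/L$. For $k>L$ we use $kz_n(w)+\xi x_n=kz_n(w+\xi/k)$, which gives
\[
U_k(w,\xi)=U_k(w+\xi/k)+O(A/k).
\]
Here $|\xi/k|\le\ell/2$, and $\sum_{k>L}A^2/k^2=O(1/A)$.

Average \eqref{mont} over $|w-w_0|\le\ell/2$ and apply \eqref{energy} with $w_1=w_0$. For all integers $K\in[N^{1/4},N^{1/2}]$ we find
\[
\frac{c_1K}{\sqrt N}\le\frac{C_2}A+CNK^2\Delta^2 .
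\]
The choice $K=\lceil2C_2\sqrt N/(c_1A)\rceil$ is admissible and gives
\[
\Delta^2\ge cK^{-1}N^{-3/2}\ge c'AN^{-2}.
\]
This proves Theorem 1.1.

\section{Reduction of the oscillatory term}

In this section $\lambda=0$ and $|\kappa|\le h$. Then $a_n=O(N^{-1/2})$ and $u_n=w+\varrho wv_n/x-a_n+O(|w|v_n^2/N)$. By Taylor's formula,
\[
G(w)=\delta\sum_n\Big[\int_{-\infty}^wf_N(u,v_n)\,du+\Big(\frac{\varrho wv_n}x-a_n\Big)f(w,v_n)\Big]+O(N^{-1}).
\]
In the terms without $a_n$ we may replace the sum by an integral over $v\in\mathbb R$, with error $O(\delta^2)$. The first marginal of $f_N$ is the one-term Edgeworth density for $X/\sigma$, and $\int vf(w,v)\,dv=w\varphi(w)EXY/\sigma$. These terms therefore give \eqref{edge}, and \eqref{exp} becomes
\begin{equation}\label{exp2}
F_N^{\kappa,0}(w)=\Psi_N(w)-\delta\sum_na_nf(w,v_n)-\frac\delta x\,\Sigma(w)+O(N^{-1}),
\end{equation}
where $\delta/x$ has order $N^{-1}$ and
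\[
\Sigma(w)=\sum_nf(w,v_n)\,\psi(x_nw+y_n).
\]
If $\kappa$ is a constant drawn uniformly from $[-h/2,h/2]$, independently of the sample, both middle terms of \eqref{exp2} have mean zero. So randomization gives an error $O(N^{-1})$.

Without randomization, we may prescribe the phases $y_n$ modulo $1$ at will. This fixes $\kappa(t_n)$ modulo $h$. Choose $k_n\in[-h/2,h/2)$, $n\in\mathbb Z$, such that $k_n-k_{n-1}$ has the required residue, and set $\kappa(t_n)=k_n-k_{n-1}$. Then $|\kappa|\le h$, and summation by parts gives $\delta\sum_na_nf(w,v_n)=O(N^{-1})$. This is the first-order error feedback used by G\"unt\"urk and Li (2023). It remains only to choose phases that make $\Sigma$ small.

At one prescribed point $w$, the choice $y_n\equiv\frac12-x_nw$ gives $\Sigma(w)=0$ and hence an error $O(N^{-1})$. For \eqref{up} we need
\begin{equation}\label{goal}
\sup_w|\Sigma(w)|\le C(\log N)^{1/4}.
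\end{equation}

\medskip
{\it Balanced shifts.} We first show that for every integer $A\ge1$ there are $\theta_1,\dots,\theta_A\in[0,1)$ with
\begin{equation}\label{bal}
\mathcal D(\theta):=\sup_{\alpha,\beta\in\mathbb R}\ \max_{J\le A}\Big|\sum_{j=1}^J\psi(\alpha+\beta j-\theta_j)\Big|\le C\sqrt A,
\end{equation}
where $C$ is absolute. We use two known results.

The first is the packing lemma (Haussler, 1995; Matou\v sek, 1999, Section 5.3). Suppose that a family of subsets of a set of $p$ points induces at most $Cm^3$ subsets on any $m$ points, for every $m\ge1$. Then, for $0<\eta\le1$, a subfamily whose symmetric differences all have more than $\eta p$ points has at most $C'\eta^{-3}$ members, with $C'$ depending only on $C$.

The second is the partial coloring lemma of Lovett and Meka (2015), in which we let their approximation parameter tend to zero. Let $\mathbf e\in[-1,1]^p$, $\mathbf v_i\in\mathbb R^p$ and $c_i\ge0$, with $\sum_i\exp(-c_i^2/16)\le p/16$. Then there is $\mathbf e'\in[-1,1]^p$ with at least $p/2$ coordinates equal to $\pm1$ and $|\langle\mathbf e'-\mathbf e,\mathbf v_i\rangle|\le c_i\|\mathbf v_i\|_2$ for all $i$.

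Given any $\theta\in[0,1)^A$, consider the sets
\[
\mathcal E(\alpha,\beta,J)=\{1\le j\le J:\ \psi(\alpha+\beta j-\theta_j/2)<0\}.
\]
We may take $\alpha,\beta\in[0,1)$. Split these sets into $A$ families according to the value of $\lfloor A\beta\rfloor$. Within a family, $\alpha+\beta j$ varies by at most $2$ for each $j\le A$. Membership of $j$ is thus decided by $J$ and by the position of $(\alpha,\beta)$ relative to at most five lines. So each family induces $O(m^3)$ subsets on any $m$ points.

Restrict all the sets to some $p$ points of $\{1,\dots,A\}$. By the packing lemma, applied to each family, they have for every $i\ge1$ a net of at most $CA8^i$ sets within distance $2^{-i}p$. At level $0$ use the empty set, and stop at the first level with $2^{-i}p<1$. Link each set of a net to a nearest set of the preceding net. Every indicator is then a sum of link vectors, one from each level $i\ge1$. Level $i$ has at most $CA8^i$ link vectors, each of squared norm at most $2^{1-i}p$.

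Give the vectors of level $i$ the threshold $C_3(i+\log(eA/p))^{1/2}$. For a large absolute $C_3$ the partial coloring lemma applies. It makes at least half of the $p$ coordinates equal to $\pm1$, and changes the sum over each of our sets by at most $C(p\log(eA/p))^{1/2}$. Start from $\mathbf e=0$ and repeat this on the coordinates not yet equal to $\pm1$. After $i$ rounds $p\le2^{-i}A$, so the changes add up to $O(\sqrt A)$. We obtain signs $\epsilon_j$ whose sum over every $\mathcal E(\alpha,\beta,J)$ is at most $C_4\sqrt A$ in modulus, with $C_4$ absolute.

Put $\theta_j'=\theta_j/2$ if $\epsilon_j=1$, and $\theta_j'=(\theta_j+1)/2$ if $\epsilon_j=-1$. For $j\le J$,
\[
\psi(\alpha+\beta j-\theta_j')=\tfrac12\psi(2\alpha+2\beta j-\theta_j)
-\tfrac14\epsilon_j\big(\mathbf 1_{\mathcal E(\alpha,\beta,J)}(j)-\mathbf 1_{\mathcal E(\alpha+1/2,\beta,J)}(j)\big).
\]
Hence $\mathcal D(\theta')\le\frac12\mathcal D(\theta)+\frac12C_4\sqrt A$, and iteration proves \eqref{bal}.

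Extend $\theta_j$ to $j\in\mathbb Z$ with period $A$. A bound $O(\sqrt A)$ then holds for the sum in \eqref{bal} over any $O(A)$ consecutive values of $j$. It also holds for the corresponding sums of $\psi(\theta_j)$, because $\psi(\theta_j)=-\lim_{\alpha\uparrow0}\psi(\alpha-\theta_j)$.

\medskip
{\it The phases.} With a large constant $C_0$, put
\[
A=\lceil C_0\sqrt{\log N}\,\rceil,\qquad m=\lfloor\sqrt N/A\rfloor,\qquad j(\tau)=\lfloor\tau/m\rfloor,
\]
and define
\begin{equation}\label{phase}
\nu_n=n+\theta_{j(n)},\qquad y_n\equiv\nu_n/m\pmod 1 .
\end{equation}

Let $z(\tau)=\alpha+(1+\eps)\tau/m$, with $\alpha\in\mathbb R$ and $|\eps|\le\frac12$. We claim that for integers $n_1<n_2\le n_1+\sqrt N$,
\begin{equation}\label{quad}
\Big|\sum_{n_1\le n<n_2}\psi(z(\nu_n))-\int_{n_1}^{n_2}\psi(z(\tau))\,d\tau\Big|\le C(1+|\eps|A)\sqrt A .
\end{equation}
The function $\psi\circ z$ jumps at the points $\tau_i=(i-\alpha)m/(1+\eps)$, $i\in\mathbb Z$, of which $O(A)$ lie in $(n_1,n_2)$. The left side of \eqref{quad} is right-continuous in $\alpha$, so we may assume that no $\tau_i$ equals any $\nu_n$.

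The function $\lfloor\tau-\theta_{j(\tau)}\rfloor$ increases by one at each $\nu_n$ and is constant in between. Put
\[
\Theta(\tau)=\lfloor\tau-\theta_{j(\tau)}\rfloor+1-\tau=-\psi(\tau-\theta_{j(\tau)})-\psi(\theta_{j(\tau)}).
\]
The difference in \eqref{quad} is $\int_{[n_1,n_2)}\psi(z)\,d\Theta$. After integration by parts it equals
\[
O(1)-\frac{1+\eps}m\int_{n_1}^{n_2}\Theta(\tau)\,d\tau+\sum_{n_1<\tau_i<n_2}\Theta(\tau_i).
\]
Since $\int_n^{n+1}\Theta=-\psi(\theta_{j(n)})$, the middle term is $(1+\eps)\sum_j\psi(\theta_j)+O(1)$, with $O(A)$ consecutive values of $j$. It is therefore $O(\sqrt A)$. In the last term, $j(\tau_i)-i=\lfloor-(\alpha+\eps i)/(1+\eps)\rfloor$ is monotone in $i$ and takes $O(1+|\eps|A)$ values. On a stretch where it is constant, $j=j(\tau_i)$ runs through consecutive integers and $\tau_i$ is an affine function of $j$. By \eqref{bal} each stretch contributes $O(\sqrt A)$. This proves \eqref{quad}.

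We can now prove \eqref{goal}. For $|w|\ge(c_0^{-1}\log N)^{1/2}$, the decay of $f$ gives $\Sigma(w)=O(1)$. For the other $w$ take $\alpha=w(x+\varrho v_0)$ and $\eps=\varrho wm\delta$. Then $|\eps|A\le|\varrho|l|w|$, so $|\eps|\le\frac12$ if $C_0$ is large.

Divide the range of $n$ into runs of $\lfloor\sqrt N\rfloor$ consecutive integers, the last possibly shorter. Consider a run that starts at $v_n=v$. By \eqref{xn} and \eqref{phase}, on this run $x_nw+\nu_n/m$ differs from $z(\nu_n)$ by at most $\eta=C|w|(1+v^2)/\sqrt N$. Since $\psi(y)-y$ is nonincreasing,
\[
\psi(z(\nu_n)+\eta)-2\eta\ \le\ \psi(x_nw+y_n)\ \le\ \psi(z(\nu_n)-\eta)+2\eta .
\]
Apply \eqref{quad} with $\alpha\pm\eta$ in place of $\alpha$, and note that this replacement changes the integral by $O(m\eta)$. It follows that within the run all partial sums of
\[
\psi(x_nw+y_n)-\int_n^{n+1}\psi(z(\tau))\,d\tau
\]
are $O\big((1+|w|)(1+v^2)\sqrt A\big)$. The maximum and the variation of $f(w,v_n)$ on the run are $O(e^{-c_0(w^2+v^2)})$. We sum by parts in each run and add over the runs. We then replace $f(w,v_n)$ by $f(w,v_0+\delta\tau)$ on $[n,n+1)$ and restore the tails, at a cost $O(1)$. The result is
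\[
\Sigma(w)=\int_{\mathbb R}f(w,v_0+\delta\tau)\,\psi(z(\tau))\,d\tau+O(\sqrt A).
\]
Finally, $f(w,\cdot)$ is $\varphi(w)$ times a normal density with variance $1/(2q)$. By the Fourier series of $\psi$, the integral is in modulus at most
\[
\frac1\delta\sum_{k\ge1}\exp\Big\{-\frac{\pi^2k^2(1+\eps)^2}{qm^2\delta^2}\Big\}
\le\frac1\delta\sum_{k\ge1}\exp\Big\{-\frac{\pi^2k^2A^2}{4ql^2}\Big\}.
\]
This is $O(1)$ if $C_0$ is large, which proves \eqref{goal} and hence \eqref{up}.

\medskip
{\it The case $s'(\mu)=0$.} Here we take $y_n\equiv n\sqrt2$ and show that $\Sigma(w)=O(1)$. Let $K=\lfloor\sqrt N\rfloor$. There are trigonometric polynomials $\psi^-\le\psi\le\psi^+$ of degree $K$, with constant terms $O(1/K)$ and $k$-th coefficients $O(1/|k|)$ (Montgomery, 1994, Chapter 1). Therefore
\[
|\Sigma(w)|\le C+C\sum_{k=1}^K\frac1k\Big|\sum_nf(w,v_n)\,e(kwx_n)\,e(kn\sqrt2)\Big| .
\]
As a function of $v=v_n$, the quantity $x_n$ now has first and second derivatives $O((1+|v|)/\sqrt N)$. So for $k\le K$ the function $f(w,v)e(kwx_n)$ has second derivative $O(e^{-c_0v^2})$, uniformly in $w$. Two summations by parts bound the inner sum by $C\delta\|k\sqrt2\|^{-2}$, where $\|\cdot\|$ is the distance to the nearest integer. The boundary terms at $|v|\approx\log N$ are negligible.

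The points $k\sqrt2$ with $0\le k<2J$ are $c/J$-separated modulo $1$. Hence $\sum_{J\le k<2J}\|k\sqrt2\|^{-2}=O(J^2)$, and summing over dyadic $J\le K$ gives $\Sigma(w)=O(1+\delta K)=O(1)$. By \eqref{exp2} the error is $O(N^{-1})$.

Conversely, by \eqref{llt} the pair $(S_N,T_N)$ has an atom of size at least $c/N$, and so does every function of it. As $\Psi_N$ is continuous, the error is at least $c/(2N)$ for every $\kappa$. This finishes the proof of Theorem 1.2.

\section*{REFERENCES}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item \textsc{Angst, J.} and \textsc{Poly, G.} (2017). A weak Cram\'er condition and application to Edgeworth expansions. \textit{Electron. J. Probab.}, \textbf{22}.

\item \textsc{Babu, G. J.} and \textsc{Singh, K.} (1989). A note on Edgeworth expansions for the lattice case. \textit{J. Multivariate Anal.}, \textbf{30} 27--33.

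\item \textsc{Beckedorf, P.} and \textsc{Rohde, A.} (2022). Non-uniform bounds and Edgeworth expansions in self-normalized limit theorems. arXiv:2207.14402.

\item \textsc{Bhattacharya, R. N.} and \textsc{Ranga Rao, R.} (1976). \textit{Normal Approximation and Asymptotic Expansions}. Wiley, New York.

\item \textsc{Bilyk, D.} and \textsc{Mastrianni, M.} (2023). Lower bounds for the directional discrepancy with respect to an interval of rotations. \textit{J. Fourier Anal. Appl.}, \textbf{29}.

\item \textsc{Decrouez, G.} and \textsc{Hall, P.} (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. \textit{Bernoulli}, \textbf{19} 1268--1293.

\item \textsc{Dolgopyat, D.} and \textsc{Fernando, K.} (2023). An error term in the central limit theorem for sums of discrete random variables. \textit{Int. Math. Res. Not.}

\item \textsc{Edwards, A. L.} (1948). Note on the ``correction for continuity'' in testing the significance of the difference between correlated proportions. \textit{Psychometrika}, \textbf{13} 185--187.

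\item \textsc{Esseen, C.-G.} (1945). Fourier analysis of distribution functions. \textit{Acta Math.}, \textbf{77} 1--125.

\item \textsc{G\"otze, F.} and \textsc{van Zwet, W. R.} (2021). An expansion for a discrete non-lattice distribution. arXiv:2103.12018 (manuscript dated 2005).

\item \textsc{G\"unt\"urk, C. S.} and \textsc{Li, W.} (2023). Approximation with one-bit polynomials in Bernstein form. \textit{Constr. Approx.}, \textbf{57}; arXiv:2112.09183.

\item \textsc{Hall, P.} (1987). Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. \textit{Ann. Probab.}, \textbf{15} 920--931.

\item \textsc{Haussler, D.} (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \textit{J. Combin. Theory Ser. A}, \textbf{69} 217--232.

\item \textsc{Kolassa, J. E.} and \textsc{McCullagh, P.} (1990). Edgeworth series for lattice distributions. \textit{Ann. Statist.}, \textbf{18} 981--985.

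\item \textsc{Korn, E. L.} (1987). Data-randomized confidence intervals for discrete distributions. \textit{Comm. Statist. Theory Methods}, \textbf{16} 705--715.

\item \textsc{Lov\'asz, L.}, \textsc{Spencer, J.} and \textsc{Vesztergombi, K.} (1986). Discrepancy of set-systems and matrices. \textit{European J. Combin.}, \textbf{7} 151--160.

\item \textsc{Lovett, S.} and \textsc{Meka, R.} (2015). Constructive discrepancy minimization by walking on the edges. \textit{SIAM J. Comput.}, \textbf{44} 1573--1582; arXiv:1203.5747, Theorem 4.

\item \textsc{Matou\v sek, J.} (1999). \textit{Geometric Discrepancy: An Illustrated Guide}. Springer, Berlin.

\item \textsc{Montgomery, H. L.} (1994). \textit{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. Amer. Math. Soc., Providence, RI.

\item \textsc{Spencer, J.} (1985). Six standard deviations suffice. \textit{Trans. Amer. Math. Soc.}, \textbf{289} 679--706.

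\item \textsc{van Aardenne-Ehrenfest, T.} (1945). Proof of the impossibility of a just distribution of an infinite sequence of points over an interval. \textit{Indag. Math.}, \textbf{7} 71--76.

\item \textsc{Yates, F.} (1934). Contingency tables involving small numbers and the $\chi^2$ test. \textit{Suppl. J. Roy. Statist. Soc.}, \textbf{1} 217--235.

\end{list}

\end{document}
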